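# A short proof of size-independent Hamiltonian learning from short-time measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The short-time dynamics of product states supply linear equations for the couplings of a lattice Hamiltonian. Zubida, Yitzhaki, Lindner and Bairey found that their least-squares solution reaches a given accuracy with a number of shots, and a list of experimental settings, that do not grow with the lattice. Here we give a short and complete proof. It rests on one identity: an observable which detects a Hamiltonian term acts on the initial state exactly as that term does, up to a factor $\pm i$. This identity solves the normal equations and determines the shot noise. The proof needs no assumption of independent noise, and it also applies to a smaller list of settings.

**Introduction.** Calibrating a quantum device calls for estimates of its couplings at a cost that stays manageable as the device grows. Short evolution times are attractive for this purpose, because the signal is then linear in the couplings [1, 2].

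Zubida et al. [3] studied the least-squares solution of the resulting equations. Their main result is that its error decays as $N^{-1/4}$ in the number of shots $N$, independently of the system size, even for a fixed periodic list of settings. They compute the normal equations through four separate claims, using a second-moment formula for random product states [4]. They then pass to the error through a lemma on quadratic forms, treating the noise as uncorrelated and working to leading order in time.

Later proofs analyze other estimators. The shortest route we know is that of Bakshi, Liu, Moitra and Tang [5, Sec. 1.2], following Haah, Kothari and Tang [6]. It designs a probe and a mixed input state for each term, applies a Taylor bound, and then extracts all the probes from shared data. The last step is a separate result, based on process shadows [5, 7] or graph coloring [6, 8]. Interpolation or nonlinear inversion improves the exponent of $N$ [6–9]. These arguments do not cover the estimator or the periodic settings of Ref. [3].

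Here we prove the result for the original estimator and settings. We keep the Taylor bound, but need no probe design, parallelization result, moment formula or noise model. Instead, a single identity shows that least squares is already a signed average of measurement outcomes. The whole proof is Appendix A.

**Problem setting.** Consider $n$ qubits on a finite subset of $\mathbb Z^D$. Call a set of sites $k$-ranged if it fits in a cube with $k$ sites per side. Let
$$H=\sum_{j=1}^M c_jS_j,$$
where the $S_j$ are distinct non-identity Pauli strings with $k$-ranged supports $R_j$, and put $k_j=|R_j|$. An estimate $\hat c$ of the real vector $c\ne0$ has error $\delta c=\hat c-c$ and relative error $\Delta=\|\delta c\|/\|c\|$, in the Euclidean norm.

**Algorithm.** A state preparation and measurement (SPAM) *setting* assigns to each site $x$ two Pauli axes $u_x,v_x$ and a sign $s_x$. The site is prepared in the eigenstate of $\sigma^{u_x}$ with eigenvalue $s_x$. The resulting product state $\psi$ evolves for time $t$, and site $x$ is then measured along $v_x$. We write $\langle\cdot\rangle_t$ for expectations at time $t$, omitting the subscript at $t=0$.

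A *scheme* consists of all settings in which $u,s,v$ are periodic along every lattice direction, with given periods
$$p_u\ge k,\qquad p_s\ge 2k-1,\qquad p_v\ge k_\beta .$$
Here $k_\beta\geq1$ is the range of the observables to be used. The cyclic scheme of Ref. [3] has $p_u=p_s=2k-1$ and $p_v=k_\beta$. Periods larger than the lattice give the complete scheme of all $18^n$ settings.

An overline denotes the average over the $N_{spam}$ settings of a scheme. In this average $u,s,v$ are independent, and their entries are independent and uniform on any cube of side $k$, $2k-1$ and $k_\beta$, respectively.

The $N$ shots are divided equally among the settings. Each setting contributes one *row* $r$ for every nonempty $k_\beta$-ranged set $T$, with observable $A_r=\prod_{x\in T}\sigma_x^{v_x}$. Ehrenfest's equation reads $b=Kc$, where
$$b_r=\partial_t\langle A_r\rangle_t\big|_{t=0},\qquad K_{rj}=i\langle[S_j,A_r]\rangle .$$
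If $\hat A_r$ is the sample mean of $A_r$ at time $t$, the reconstruction is
$$\hat c=K^+\hat b,\qquad \hat b_r=\frac{\hat A_r-\langle A_r\rangle}{t},\qquad K^+=(K^TK)^{-1}K^T .$$

Three questions need an answer:

1. Which evolution time minimizes the error?
2. Why is the cost independent of $n$?
3. Why can a periodic scheme replace the complete one?

**Reconstruction error and optimal measurement time.** Say that row $r$ *sees* term $j$ if $K_{rj}\neq0$. Let $m_j$ be the number of rows in a given setting that see $j$. Ref. [3] states its result as a sequence of estimates, Eqs. (11)–(14), (16) and Appendix B there. We collect them in one theorem.

**Theorem.** *The following hold for every scheme.*

*(a) For fixed $H$ and $t\to0$,*
$$\mathbb E\|\delta c\|^2=\frac{a_{stat}+O(t)}{Nt^2}+\big(a_{sys}+O(t)\big)t^2,\tag{1}$$
*where the $O(t)$ terms do not depend on $N$, and*
$$a_{stat}=\sum_j\frac{\overline{m_j^2}}{4\,\overline{m_j}^{\,2}},\qquad a_{sys}=\Big\|\tfrac12K^+\partial_t^2\langle\vec A\rangle_t\big|_{t=0}\Big\|^2 .\tag{2}$$

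*(b) There is a constant $C=C(k,k_\beta,D)$ such that, for all $t>0$,*
$$\mathbb E\|\delta c\|^2\le C\Big(\frac{M}{Nt^2}+t^2\sum_jc_j^4\Big).\tag{3}$$

*(c) The correlation matrix $G=K^TK/N_{spam}$ is diagonal, invertible and the same for all schemes. Its entries are*
$$G_{jj}=4\,\overline{m_j}=2\sum_T\frac{5^{|T\cap R_j|}-1}{3^{|T|+k_j}},\tag{4}$$
*where $T$ runs over the nonempty $k_\beta$-ranged sets. For $k_\beta=1$, we have $G_{jj}=8k_j/3^{k_j+1}$ and $a_{stat}=\operatorname{Tr}G^{-1}$.*

Suppose $a_{sys}>0$. Applying the arithmetic-geometric mean inequality to Eq. (1) gives the asymptotically optimal short time, and the root-mean-square relative error at that time:
$$t^*\simeq\Big(\frac{a_{stat}}{a_{sys}N}\Big)^{1/4},\qquad \Delta^*\simeq\frac1{\|c\|}\Big(\frac{4a_{stat}a_{sys}}{N}\Big)^{1/4}.$$

**System size scaling.** Define a typical coupling by $J^4=\frac1M\sum_jc_j^4$, and put $\kappa=MJ^2/\|c\|^2$. At $t=N^{-1/4}/J$, Eq. (3) gives
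$$\mathbb E\Delta\le\sqrt{2C\kappa}\;N^{-1/4}.$$
Misjudging $J$ by a factor $\lambda\geq 1$ worsens this bound by at most $\lambda$.

The ratio $\kappa$ only converts the error per coupling into a relative error. It is bounded whenever the couplings are bounded and $\|c\|^2$ is proportional to $M$. For the Gaussian couplings of Ref. [3] it tends to $\sqrt3$.

The cyclic scheme has at most $6^{(2k-1)^D}3^{k_\beta^D}$ settings. It therefore reaches relative accuracy $\varepsilon$ with $O(\kappa^2\varepsilon^{-4})$ shots, whatever the value of $n$. The same bound holds if every shot uses a fresh random setting and the limiting matrix $G$ is used for the inversion (Appendix B).

Only the signs need the long period $2k-1$. For nearest-neighbor chains with single-site observables, $3^2\cdot2^3\cdot3=216$ settings can thus replace the $648$ of Ref. [3]. There is no loss at leading order, since for $k_\beta=1$ all schemes share both $a_{stat}$ and $a_{sys}$ (Appendix B).

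**Correlated observables.** Rows of one setting that see the same term have perfectly correlated outcomes at $t=0$. This is why $m_j^2$ appears in Eq. (2). Neglecting correlations replaces $m_j^2$ by $m_j$ and gives the estimate $\operatorname{Tr}G^{-1}$ of Ref. [3]. That estimate is therefore exact for single-site observables, and is a lower bound on $a_{stat}$ in general.

**Symmetric Hamiltonians.** Ref. [3] also shows that an antiunitary symmetry improves the error to $N^{-1/3}$ for XXZ chains. Appendix C recovers this from the same identity, with constants independent of $n$.

**Conclusions.** For Pauli product inputs, least-squares reconstruction averages bounded local outcomes with known signs. Each coupling is read from a bounded neighborhood, so neither its bias nor its variance grows with the lattice, and the classical cost is $O(NM)$. We have not addressed the conjecture of Ref. [3] that $k_\beta=k$ is the best range of observables. Equation (2) reduces its statistical part to a counting problem.

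## Appendix A. Proof of the theorem

The proof uses no result from the references, though its ingredients have precedents. Equation (A1) is an equality case of Robertson's uncertainty relation, and Ref. [3] uses a related stabilizer property to handle disjoint terms. Averaging over preparation signs is standard [7, 10]. A parity count similar to ours appears in [10, Sec. 3.3].

### A.1 The identity

Call a multiple of a Pauli string *aligned* if each of its non-identity factors points along the preparation axis $u_x$. An aligned string has $\psi$ as an eigenvector, with eigenvalue proportional to the product of the signs on its support. Any other string has expectation zero.

Hence a row with observable $A$ sees $j$ exactly when $A$ anticommutes with $S_j$ and $S_jA$ is aligned. In particular, $m_j$ does not depend on the signs. For such a row, $iS_jA\,\psi=\eta_r\psi$ with $\eta_r=K_{rj}/2=\pm1$. Multiplying by $-i\eta_rS_j$ gives
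$$\boxed{\ \eta_rA\,\psi=-iS_j\,\psi\ }\tag{A1}$$
The inner product of (A1) with $\psi$ equates a real number to an imaginary one, so
$$\langle A\rangle=\langle S_j\rangle=0.\tag{A2}$$

### A.2 The correlation matrix

If row $r$ sees $j$, then (A1) gives, for every $l$,
$$K_{rl}=-2\operatorname{Im}\langle S_lA\rangle=2\eta_r\operatorname{Re}\langle S_lS_j\rangle .$$
Multiplying by $K_{rj}=2\eta_r$ and summing over these rows,
$$G_{lj}=4\,\overline{m_j\operatorname{Re}\langle S_lS_j\rangle}.$$
Thus $G_{jj}=4\overline{m_j}$.

Now let $l\ne j$. If the supports are disjoint, then $\langle S_lS_j\rangle=\langle S_l\rangle\langle S_j\rangle$, which vanishes by (A2) whenever $m_j>0$. If they meet, then $S_lS_j$ is a multiple of a non-identity string in a cube of side $2k-1$, so its expectation averages to zero over the signs. Hence $G$ is diagonal.

To evaluate $\overline{m_j}$, fix $T$ and put $q=|T\cap R_j|$. Alignment of $S_jA$ imposes one condition per site.

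- On $T\setminus R_j$ it requires $v_x=u_x$, which has probability $1/3$ whatever $u$ is.
- On $R_j\setminus T$ it requires $u_x$ to be the axis of $S_j$, which has probability $1/3$.
- On $T\cap R_j$, either $v_x$ is the axis of $S_j$ (probability $3/9$), or that axis, $u_x$ and $v_x$ are all different (probability $2/9$).

These conditions are independent, because $v$ is uniform on $T$ given $u$, and $u$ is uniform on $R_j$. Anticommutation means that the all-different case occurs an odd number of times. The row therefore sees $j$ with probability
$$\frac{1}{3^{|T|+k_j-2q}}\cdot\frac{(3+2)^q-(3-2)^q}{2\cdot9^q}=\frac{5^q-1}{2\cdot3^{|T|+k_j}} .$$
Summing over $T$ proves Eq. (4). Single sites alone contribute $8k_j/3^{k_j+1}>0$ to $G_{jj}$.

### A.3 The reconstruction error

Since $G$ is diagonal, $(K^+y)_j$ is the mean of $\eta_ry_r/2$ over the rows that see $j$. Using (A2),
$$\hat c_j=\frac{1}{2tN\,\overline{m_j}}\sum_{\text{shots}}Y_j,\qquad Y_j=\sum_r\eta_rA_r .\tag{A3}$$
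The second sum runs over the $m_j$ rows of the shot's setting that see $j$, and each shot contributes its measured value of $Y_j$. The mean squared error is the sum over $j$ of the variance and the squared bias of $\hat c_j$.

*Statistical error.* The shots are independent and $|Y_j|\le m_j$, so
$$Nt^2\sum_j\operatorname{Var}\hat c_j=\sum_j\frac{\overline{\operatorname{Var}_tY_j}}{4\,\overline{m_j}^{\,2}}\le a_{stat}.$$
Now $m_j$ is at most the number of sets $T$ meeting $R_j$, while $\overline{m_j}\ge2k_j/3^{k_j+1}$ and $k_j\le k^D$. Hence $a_{stat}\le CM$.

By (A1), $Y_j\psi=-im_jS_j\psi$. At $t=0$, therefore, $Y_j$ has mean zero and variance exactly $m_j^2$. By smoothness in $t$, the displayed sum equals $a_{stat}+O(t)$.

If $k_\beta=1$, then at $t=0$ the variable $Y_j$ is a sum of $m_j$ independent fair signs, so its variance is also $m_j$. Thus $m_j^2=m_j$ and $a_{stat}=\operatorname{Tr}G^{-1}$.

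*Systematic error.* Since $K^+b=c$, the bias is
$$\mathbb E\,\delta c=K^+(\mathbb E\hat b-b)=\tfrac t2K^+\partial_t^2\langle\vec A\rangle_t\big|_{t=0}+O(t^2).$$
This completes the proof of Eq. (1).

For the uniform bound, call two terms neighbors if their supports are within sup-distance $k+k_\beta$. Each term has at most $L=L(k,k_\beta,D)$ neighbors, itself included. Let $h_j$ be the sum of $|c_l|$ over the neighbors of $j$.

If row $r$ sees $j$, the support of $A_r$ meets $R_j$, so only neighbors of $j$ contribute to $[H,[H,A_r]]$. Taylor's theorem gives, for every $t>0$,
$$|\mathbb E\hat b_r-b_r|\le\tfrac t2\big\|[H,[H,A_r]]\big\|\le2th_j^2 .$$
Averaging over these rows gives $|\mathbb E\,\delta c_j|\le th_j^2$. By Hölder's inequality, $\sum_jh_j^4\le L^4\sum_jc_j^4$. This proves Eq. (3) and the theorem. ∎

## Appendix B. Comparing the schemes

*The diagonal entries.* In the complete scheme, an observable $A$ is measured with probability $3^{-|A|}$, and $S_jA$ is independently aligned with probability $3^{-|S_jA|}$. Here $|\cdot|$ denotes weight. Equation (4) therefore equals the expression of Ref. [3],
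$$G_{jj}=\sum_{A:\,[S_j,A]\ne0}\frac{4}{3^{|A|+|S_jA|}},$$
summed over $k_\beta$-ranged $A$. It reproduces the table in Appendix B of that paper, except that the last entry comes out as $150/3^6$ rather than $114/3^6$. The difference is the contribution of the set $T$ formed by the two end sites of $R_j$.

*Fresh random settings.* Draw the setting of each shot independently and uniformly from a scheme, and define $\hat c$ by (A3). Its mean is unchanged. The variance of $Y_j$ is at most $\overline{m_j^2}$, with equality at $t=0$. Parts (a) and (b) follow as before, now for every $N$.

*For $k_\beta=1$, all schemes have the same $a_{sys}$.* Component $j$ of $K^+\partial_t^2\langle\vec A\rangle_t|_{t=0}$ is a combination, with scheme-independent coefficients, of averages $\overline{\langle Q\rangle\langle P\rangle}$. Here $Q=[S_j,A]$ and $P=[S_{l'},[S_l,A]]$ are nonzero, and $A$ acts on one site of $R_j\cap R_l$. The support of $Q$ is $R_j$.

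Choose a site $y\in R_l\cap R_{l'}$ at which $S_{l'}$ and $[S_l,A]$ anticommute. The support of $P$ contains $y$ and lies in the cube of side $2k-1$ centered at $y$.

If $y\notin R_j$, then $s_y$ occurs once in the product. Every other sign in it belongs to a site within distance $2k-2$ of $y$. These signs are independent of $s_y$, so the average vanishes.

If $y\in R_j$, both supports lie in that cube, and the sign average vanishes unless $P$ has support $R_j$. In the remaining case only the state on $R_j$ matters, and it is uniform in every scheme. ∎

## Appendix C. Antiunitary symmetry

Suppose that each initial state is fixed, up to a phase, by an antiunitary $\Theta$ which commutes with every $S_j$ and maps each Pauli string to plus or minus itself. Applying $\Theta$ to (A1) reverses the sign of $i$. Hence $\Theta A\Theta^{-1}=-A$ for every row that sees a term.

Since $\Theta$ also reverses time, $\langle A\rangle_t$ is odd in $t$. The Taylor bound in A.3 then improves by one order, with neighbors taken within distance $2k+k_\beta$:
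$$\mathbb E\|\delta c\|^2\le C'(k,k_\beta,D)\Big(\frac M{Nt^2}+t^4\sum_jc_j^6\Big).$$
Choosing $t\propto N^{-1/6}$ gives a root-mean-square error $O(N^{-1/3})$ per coupling.

For an XXZ chain, take the terms $XX$, $YY$, $ZZ$ on each bond, with $p_u=2$ and $p_s=3$. Each initial state uses at most two axes. The antiunitary that reverses an unused axis on every site then serves as $\Theta$.

The oddness of $\langle A\rangle_t$ does not depend on $p_s$. At fixed $n$, the same exponent therefore holds for the fully 2-periodic states of Ref. [3] whenever $K$ has full column rank. ∎
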